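# The Exact Worst-Case Value of Short-Term Predictions in Online Resource Provisioning

Claude

*Autonomous unpublished manuscript*

A controller with a finite resource $\Delta$ and concave revenue can earn more if it sees the next few system states. This article determines how much more in the worst case. Suppose that marginal revenues lie in $[m,M]$. Take any online algorithm that sees $w-1$ slots ahead and spends at most $\Delta/N$ in any $w-1$ consecutive slots, where $N$ is an integer. We convert it into an algorithm that sees only the present and the past and that, on every state sequence, earns at most $M\Delta\,e^{-N}N^N/N!$ less. If $m>0$, the conversion can instead be tuned to lose at most an explicit factor $\rho_N(M/m)$. Neither bound can be improved over long horizons, even when the states follow a known stationary process (with outages). The additive bound extends to any number of resources with the same optimal constant. For the Shannon rate with bandwidth $W$, a second conversion loses at most $(w-1)W\ln(M/m)$ in total, for every horizon and with no restriction on spending.

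CCS Concepts: • **Theory of computation → Online algorithms**

Additional Key Words and Phrases: Value of lookahead, inventory constraints, black-box reductions, prophet inequalities

## 1 INTRODUCTION

A battery-powered sensor must decide in each time slot how much energy to spend on transmission. The same energy delivers more data when the channel is good, and the sensor does not know when the good slots will come. Inventory sales and advertising budgets pose the same difficulty. Short-term predictions are a natural remedy.

Liu, Comden, Liu, and Yang [9] set out to quantify the benefit of such predictions under a resource constraint. They gave one algorithm for independent and identically distributed (i.i.d.) states and another for adversarial states, with guarantees that improve as the prediction window grows. They also pointed out that most real systems lie between these two cases. For those systems they proposed a meta-algorithm, which they evaluated by simulation.

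Guarantees against the offline optimum do not settle what predictions are worth. Two algorithms can have the same competitive ratio although one of them earns far more in the environment at hand. We therefore make the comparison directly. *Given any algorithm that uses predictions, how much of its revenue can be kept without them, on every input?*

The answer depends on the window through one number. Let $w$ be the window size, counting the current slot, and suppose that the algorithm spends at most $\Delta/N$ in any $w-1$ consecutive slots. If a slot can consume at most $\delta\le\Delta/(w-1)$, then every algorithm has this property with $N=\lfloor \Delta/((w-1)\delta)\rfloor$. Assume that revenues are concave with marginal values in $[m,M]$, and put $\theta=M/m$. Our contributions are the following.

1. We give a black-box conversion that removes the predictions from any such algorithm. On every state sequence it loses at most $M\Delta e^{-N}N^N/N!$. For $m>0$ it can instead lose at most a factor $\rho_N(\theta)$, where
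$$\rho_N(\theta)=1+\Theta\Big(\sqrt{\tfrac{\ln\theta}{N}}+\tfrac{\ln\theta}{N}\Big)\qquad(\theta\ge2).$$
Since these guarantees hold sequence by sequence, they hold in all environments at once (Section 4.1).
2. We prove that both bounds, and the whole trade-off between additive and multiplicative loss, are exactly optimal for every integer $N$ and every $w\ge2$. The lower bound uses long horizons and slots in which nothing can be spent (Section 4.1).
3. For logarithmic revenue, as in wireless data collection, we show that predictions are worth at most $(w-1)W\ln\theta$ over the entire horizon. This is asymptotically tight as $\theta\to\infty$ (Section 4.2).
4. We extend the exact additive bound to many resources, and the multiplicative bound up to constants. This covers fractional online packing and ad allocation (Section 5).

The case $N=1$ recovers two classical constants: the ratio $1+\ln\theta$ of one-way trading [8, 17] and the prophet constant $1/e$ of Hill and Kertz [7].

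## 2 MOTIVATIONAL EXAMPLE

Let revenue be linear, with at most one unit of resource spent per slot. Consider two slots and one unit. The first price is $1/2$, and the second is $0$ or $1$ with equal probability. A controller that sees one slot ahead earns $3/4$ on average. Without predictions, the best expected revenue is $1/2$.

Now repeat this pair $N$ times independently, with $N$ units. The advantage does not add up. A controller can spend half a unit at each price $1/2$ and a full unit at each price $1$, until the resource runs out. It earns $3N/4-O(\sqrt N)$, while even the offline optimum earns at most $3N/4$ in expectation.

That controller relies on independence and on knowing the distribution. For arbitrary prices, one might instead run the algorithm with predictions one slot late and copy its decisions. This fails completely. On the prices $1,0,1,0,\dots$, the late copy of the optimal decisions earns nothing.

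The late run does reveal how much resource the algorithm has consumed. We will use that quantity to set a price for the resource and then respond to the current state at that price.

## 3 PROBLEM FORMULATION

We follow the model of [9]. Table 1 lists the main symbols.

**Table 1. Notation**

| Symbol | Meaning |
|---|---|
| $T,\ \Delta$ | Horizon and total resource |
| $z_t,\ R(\cdot,z_t)$ | State and revenue function of slot $t$ |
| $m,\ M,\ \theta$ | Bounds on marginal revenue, and $M/m$ |
| $w,\ \ell$ | Window size, and $w-1$ |
| $N,\ D$ | Spread parameter, and $\Delta/N$ |
| $y_t,\ x_t$ | Decisions with and without predictions |
| $\eta^{\rm ALG}$ | Total revenue of an algorithm ALG |

### 3.1 System Model

**States and Decisions.** In slot $t\in\{1,\dots,T\}$ the system is in a state $z_t$, which the controller does not influence. The controller spends $x_t\in\mathcal A_{z_t}=[0,\delta_{z_t}]$. A state with $\delta_z=0$ is called an *outage*.

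**Revenue.** Each $R(\cdot,z)$ is concave and differentiable on $\mathcal A_z$, with $R(0,z)=0$ and
$$m\le R'(x,z)\le M .$$
The constants $0\le m<M$ are known. In [9], the lower bound is imposed only on the base price $R'(0,z)$. All revenue functions of [9] are covered by taking $m=0$ here, and Section 5 gives a multiplicative bound under their assumptions.

### 3.2 Online Optimization Problem

The controller faces the problem
$$\max\ \sum_{t=1}^T R(x_t,z_t)\quad\text{s.t.}\quad x_t\in\mathcal A_{z_t},\qquad \sum_{t=1}^T x_t\le\Delta. \tag{P1}$$

An algorithm has *window $w$* if its decision in slot $t$ depends only on $z_1,\dots,z_{\min\{t+w-1,T\}}$ and a random seed. It must be feasible for P1 on every sequence. An algorithm with window $1$ sees only the present and the past, and we call it *prediction-free*.

Let $w\ge2$ and $\ell=w-1$. For a positive integer $N$, an algorithm with window $w$ is *$N$-spread* if it spends at most $D=\Delta/N$ in any $\ell$ or fewer consecutive slots. Every algorithm is $1$-spread. If all $\delta_z\le\delta$ and $N\ell\delta\le\Delta$, then every algorithm is $N$-spread.

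### 3.3 System Environments

An *environment* is any probability distribution on state sequences. It is *stationary* if it is a segment of a process whose law is invariant under time shifts. This class is much larger than the i.i.d. class. We write $V_w$ for the best expected revenue of an algorithm with window $w$ that knows the environment. The value of predictions is measured by comparing $V_w$ with $V_1$.

## 4 ONLINE ALGORITHMS

Fix an algorithm ALG with window $w$ and decisions $y_1,\dots,y_T$. Once $z_t$ is observed, a prediction-free controller can compute $y_1,\dots,y_{t-\ell}$ by simulation. Our algorithms use ALG only in this way. If ALG is randomized, the guarantees hold for each value of its seed.

### 4.1 Systems with Concave Revenue

The value of predictions is described by functions $\Phi_0,\Phi_1,\dots$ on $[0,\infty)$. Let $\Phi_0=0$. For $k\ge1$, let
$$\Phi_k(0)=kM,\qquad \Phi_k'(b)=-\max\{m,\ \Phi_k(b)-\Phi_{k-1}(b)\} \tag{1}$$
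until $\Phi_k$ reaches zero, after which it stays zero. Let $b_k\in[0,\infty]$ be the first zero of $\Phi_k$, and put
$$a_k=b_k-1,\qquad p_k=\Phi_k-\Phi_{k-1}.$$
By Lemma 1 in Appendix A.1, $p_k$ decreases strictly from $M$ to $m$ on $[0,a_k]$. We write $p_k^{-1}$ for its inverse there.

For $m=0$ we have $a_k=b_k=\infty$ for $k\ge1$, and
$$\Phi_k(b)=M\,\mathbb E(\Gamma_k-b)_+, \tag{2}$$
where $\Gamma_k$ is a sum of $k$ independent exponential variables of mean one.

For $m>0$ the number $b_N$ is finite and depends only on $N$ and $\theta$. Define $\rho_N(\theta)=b_N/N$. For example,
$$\rho_1(\theta)=1+\ln\theta,\qquad \rho_2(\theta)=1+\tfrac12\ln\theta+\tfrac12\ln\Big(1+\frac{\ln\theta}{e}\Big).$$

Our first algorithm is the **Control Policy with a Delayed reference (CPD)**. It has a parameter $r\ge1$. It identifies the resource of ALG with the interval $[0,\Delta)$, consumed from left to right. In slot $t$ it computes the *pointer*
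$$S_t=\min\Big\{\Delta-D,\ \sum_{\tau\le t-\ell}y_\tau\Big\}. \tag{3}$$
Whatever ALG spends in slot $t$ lies in the *active interval* $[S_t,S_t+D)$.

Each position $s\in[0,\Delta)$ has a *level* $k(s)=N-\lfloor s/D\rfloor$. Each active position also holds a *stock* $B(s)\ge0$. The controller obtains resource by lowering stocks: a reduction by $\xi(s)$ adds $\frac1r\int\xi(s)\,ds$ to the current decision. When a position leaves the active interval, it passes its stock to the position that enters.

> **ALGORITHM 1: CPD($r$)**
>
> Set $B(s)=\min\{rN,b_N\}$ for $s\in[0,D)$. In each slot $t$, start from $x=0$ and $\pi=m$.
>
> 1. Slide the active interval to $[S_t,S_t+D)$. As a position $s$ enters, set $B(s)=\min\{B(s-D),b_{k(s)}\}$.
> 2. Sweep the active interval from left to right, lowering $B(s)$ to $\min\{B(s),a_{k(s)}\}$. Stop early if $x$ reaches $\delta_{z_t}$.
> 3. If $x<\delta_{z_t}$, raise $\pi$ continuously and lower every active stock to $\min\{B(s),p_{k(s)}^{-1}(\pi)\}$. Stop as soon as $x=\delta_{z_t}$ or $\pi\ge R'(x,z_t)$.
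> 4. Spend $x_t=x$ and record $\pi_t=\pi$.

Step 2 does nothing when $m=0$. Each slot creates at most two new breakpoints modulo $D$, so the active stocks form a step function with $O(t)$ pieces. Step 3 is a one-dimensional search.

**THEOREM 4.1.** *Let ALG be an $N$-spread algorithm with window $w\ge2$, and let $r\ge1$. Then CPD($r$) is prediction-free and feasible, and on every state sequence*
$$\eta^{\rm ALG}\le r\,\eta^{\rm CPD}+\frac{\Delta}{N}\,\Phi_N(rN). \tag{4}$$
*In particular:*

1. *With $m=0$ and $r=1$,*
$$\eta^{\rm ALG}-\eta^{\rm CPD}\le M\Delta\,\frac{e^{-N}N^N}{N!}\le\frac{M\Delta}{\sqrt{2\pi N}}.$$
2. *With $m>0$ and $r=\rho_N(\theta)$, we have $\eta^{\rm ALG}\le\rho_N(\theta)\,\eta^{\rm CPD}$.*

Appendix A contains the proof, which has three parts. First, $x_t$ is a best response to the price $\pi_t$, so it suffices to bound $\sum_t\pi_ty_t$. Second, each position that ALG consumes in slot $t$ satisfies $p_{k(s)}(B(s))\ge\pi_t$, although CPD does not yet know which positions these are. Third, $p_k$ is exactly the drop in $\Phi$ when a stock passes to the next level, and these drops telescope.

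The next theorem shows that (4) is optimal for every value of its parameters.

**THEOREM 4.2.** *Fix integers $w\ge2$ and $N\ge1$, and reals $\delta>0$, $r\ge1$, and $0\le m<M$. Let $\Delta=N(w-1)\delta$. Then*
$$\sup\,(V_w-rV_1)=\frac{\Delta}{N}\,\Phi_N(rN),$$
*where the supremum is over all horizons, all systems with $\delta_z\le\delta$, and all environments. If $m>0$, the supremum of $V_w/V_1$ (over cases with $V_1>0$) is $\rho_N(\theta)$. Both suprema are approached by stationary environments with finitely many states, linear revenues, and $\delta_z\in\{0,\delta\}$.*

The proof is in Appendix B. Prices climb in each of $N$ phases, and each climb ends at an exponentially distributed point. A controller with predictions spends just before each climb ends. Every price is a conditional expectation of the same random variable, so a prediction-free controller gains nothing from its timing.

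The size of $\rho_N(\theta)$ is as follows (Appendix A.4).

**PROPOSITION 1.** *For all $N\ge1$ and $\theta>1$,*
$$\rho_N(\theta)\le1+\sqrt{\frac{2\ln\theta}{N}}+\frac{\ln\theta}{N}.$$
*For $\theta\ge2$, also $\rho_N(\theta)\ge1+c_0\big(\sqrt{(\ln\theta)/N}+(\ln\theta)/N\big)$ with an absolute constant $c_0>0$.*

Thus, for $\theta\ge2$, predictions can improve revenue by a factor bounded away from one precisely when a window can consume an $\Omega(1/\ln\theta)$ fraction of the resource.

We record two consequences, proved in Appendix B.3. For the first, split the horizon into $N$ consecutive frames. Let $\eta^F$ be the best offline revenue subject to spending at most $\Delta/N$ in each frame. With frames of length $w$, this is the revenue of Fixed Horizon Control as adapted in [9].

**COROLLARY 1.** *For every $r\ge1$, a prediction-free algorithm earns revenue $\eta$ with $\eta^F\le r\eta+\frac\Delta N\Phi_N(rN)$ on every sequence. No smaller additive term is valid for all frame lengths.*

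**COROLLARY 2.** *A player selects at most $K=N\ell$ terms from a finite sequence of arbitrarily dependent $[0,1]$-valued random variables with known joint law, deciding irrevocably on each in turn. Seeing $\ell$ terms ahead raises the optimal expected sum by at most $Ke^{-N}N^N/N!$. This constant is best possible.*

### 4.2 Systems with Logarithmic Revenue

In wireless data collection the revenue is $R(x,z)=W\ln(1+zx/\sigma)$, where $W$ is the bandwidth and $\sigma$ is the noise power. Its curvature makes predictions much less valuable.

Call the revenue *$W$-curved* if $R'>0$ and, for every $z$, the function
$$x\mapsto W/R'(x,z)-x$$
is nondecreasing. For twice differentiable $R$, this says that $e^{R/W}$ is concave. For the Shannon rate the displayed function is constant.

The **Control Policy with delayed Water levels (CPW)** maintains $\ell$ interleaved water levels. It corrects each one when the corresponding decision of ALG becomes known.

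> **ALGORITHM 2: CPW**
>
> Set $h_1=\dots=h_\ell=W/M$. In each slot $t$:
>
> 1. If $t>\ell$, set $h_t=h_{t-\ell}+y_{t-\ell}-x_{t-\ell}$.
> 2. Choose $x_t\in\mathcal A_{z_t}$ to maximize $R(x,z_t)-Wx/h_t$.

For the Shannon rate, Step 2 gives $x_t=\min\{\delta_{z_t},(h_t-\sigma/z_t)_+\}$.

**THEOREM 4.3.** *Let the revenue be $W$-curved, and let ALG be any algorithm with window $w\ge2$. Then CPW is prediction-free, its cumulative spending never exceeds that of ALG, and on every state sequence*
$$\eta^{\rm ALG}-\eta^{\rm CPW}\le (w-1)\,W\min\Big\{\ln\theta,\ \ln\Big(1+\frac{M\Delta}{(w-1)W}\Big)\Big\}.$$
*Conversely, let $1<\theta<\infty$ and $\Delta\ge(w-1)(\theta-1)$. There are environments with one Shannon-rate state, whose marginal revenues have ratio $\theta$, and one outage state such that, as $T\to\infty$,*
$$V_w-V_1\ge(w-1)\,W\big(\ln\theta-\ln(1+\ln\theta)\big)-o(1).$$

The proof is in Appendix C. The loss in slot $t$ is at most $W\ln(h_{t+\ell}/h_t)$, and only $\ell$ terms survive in the sum.

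## 5 MULTIPLE RESOURCES

Suppose now that there are $d$ resources with budgets $\Delta_1,\dots,\Delta_d$. A decision is a consumption vector in a nonempty compact convex set $\mathcal A_z\subset\mathbb R_+^d$. The revenue is continuous and concave, with $R(0,z)=0$. Whenever $x\in\mathcal A_z$ and $0\le x'\le x$, we assume that $x'\in\mathcal A_z$ and
$$R(x,z)-R(x',z)\le\sum_iM_i(x_i-x_i') \tag{5}$$
for known constants $M_i>0$. An algorithm is $N$-spread if it is $N$-spread in each resource.

This model includes fractional packing. A request of value $v$ and size vector $a$ has $\mathcal A_z=[0,a]$ and $R=v\min_{i:a_i>0}x_i/a_i$. It also includes fractional ad allocation [10], where $R=\sum_ix_i$.

**THEOREM 5.1.** *Let ALG be an $N$-spread algorithm with window $w\ge2$.*

1. *For every $r\ge1$, a prediction-free algorithm earns revenue $\eta$ satisfying, on every sequence,*
$$\eta^{\rm ALG}\le r\eta+\mathbb E(\Gamma_N/N-r)_+\sum_iM_i\Delta_i.$$
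*For each $d$, no smaller additive term is valid for all systems and horizons.*
2. *Suppose that the decisions of ALG always satisfy $\sum_iM_iy_{t,i}\le\vartheta R(y_t,z_t)$ for a known $\vartheta\ge1$. Let $L=\ln(1+\vartheta)$. Then a prediction-free algorithm earns revenue $\eta$ satisfying, on every sequence,*
$$\eta^{\rm ALG}\le\big(1+6\sqrt{L/N}+4L/N\big)\,\eta.$$

Appendix D proves this by keeping a separate active interval for each resource.

For ad allocation, part 2 applies with $\vartheta=1$, whatever the number of advertisers. It also applies under the assumptions of [9]. There the base prices lie in $[m,M]$ and $R(\delta_z,z)\ge\delta_zR'(0,z)/c$ for a constant $c$, so concavity gives $\vartheta=cM/m$.

## 6 RELATED WORK

**Inventory constraints.** Problem P1 extends one-way trading [6] and was studied in [8, 9, 14], with the offline optimum as benchmark. For $N=1$, CPD does not use ALG and reduces to the exponential threshold rules of [14, 17]; see also [10]. It is well known that padding an input can make bounded lookahead useless for the competitive ratio [2]. That argument changes the input, so it gives no comparison on a given sequence or in a given environment.

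**Paced benchmarks.** The closest techniques adjust a dual price to follow a spending target [1]. Neely [12] competes in this way with a benchmark that knows each frame in advance and meets its constraints frame by frame. Braverman et al. [3] prove nearly matching regret bounds of order $T/\sqrt w+\sqrt{wT}$ for bandits with knapsacks against window-paced strategies. Their lower bound uses martingale prices, as ours does. Their later work [4] obtains regret $O(D\sqrt{\log F})$ in fractional allocation against $F$ experts whose advice is seen before acting and whose spending stays within $D$ of a given schedule. Our benchmark is an arbitrary algorithm that sees the future and follows no schedule fixed in advance. Our bounds are also independent of the horizon and have exact constants. Corollary 1 gives the exact constant for the frame benchmark in our model.

**The value of lookahead.** Merlis, Baudry, and Perchet [11] compare agents with and without lookahead in Markov decision processes whose rewards are independent over time. Xie, Ma, and Xin [16] study delayed decisions under i.i.d. arrivals. Zibaeenejad, Yang, and Chen [18] study lookahead for Bernoulli energy arrivals. Nokhiz et al. [13] remove lookahead from a consumption problem by replaying decisions late. That argument needs the same utility function in every slot, whereas Theorem 4.3 allows it to change arbitrarily. The use of interleaved copies to handle delay is due to Weinberger and Ordentlich [15], and both of our algorithms borrow it. CPD interleaves by consumed resource instead of by time.

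**Prophet inequalities.** Hill and Kertz [7] proved that complete foresight is worth at most $1/e$ for a single choice among dependent variables in $[0,1]$. Each phase of our lower bound is a martingale that climbs and then drops, of the kind used there and by Dubins and Gilat [5].

## 7 CONCLUSION

Predictions can be removed from any $N$-spread provisioning algorithm, and the worst-case cost of doing so is exactly the one given by recursion (1). For the Shannon rate with bounded $\theta$, their total value does not grow with the horizon or the battery size.

These results bound what predictions can add. They do not say that either algorithm is close to the offline optimum. Our lower bounds use dependent states and long horizons, and the value of predictions may be smaller for independent states or for a prescribed horizon.

## APPENDICES

## A PERFORMANCE ANALYSIS FOR CPD

### A.1 Lemma 1

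Let $q_k=-\Phi_k'$, taken as a right derivative.

**LEMMA 1.** *For every $k\ge1$:*

1. *On $[0,a_k]$, $q_k=p_k$ is continuous and decreases strictly from $M$ to $m$, and $p_k'=q_{k-1}-p_k$ almost everywhere. For $m=0$, the value $m$ is the limit at $a_k=\infty$.*
2. *If $m>0$, then $b_{k-1}<a_k<\infty$ and $q_k=m$ on $[a_k,b_k)$.*
3. *The function $p_k$ is nonnegative and nonincreasing on $[0,\infty)$.*

*Moreover, (2) holds when $m=0$.*

PROOF. Let $m=0$. Counting the arrivals of a unit-rate Poisson process up to time $b$ gives
$$\mathbb E(\Gamma_k-b)_+=\sum_{j<k}(k-j)\,e^{-b}\frac{b^j}{j!}.$$
Its difference in $k$ and its negative derivative in $b$ both equal $\Pr(\Gamma_k>b)$. Hence (2) solves (1), and $p_k=q_k=M\Pr(\Gamma_k>b)$. The claims follow.

Let $m>0$ and use induction on $k$. We know that $q_{k-1}$ is nonincreasing, is less than $M$ on $(0,\infty)$, is at least $m$ on $[0,b_{k-1})$, and vanishes afterward. This also holds for $q_0=0$, with $b_0=0$. Put
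$$P(b)=Me^{-b}+\int_0^be^{-(b-u)}q_{k-1}(u)\,du .$$
This is a weighted average of $M$ and the values $q_{k-1}(u)$ for $u\le b$. Therefore $P'=q_{k-1}-P<0$ for $b>0$, and $P>m$ on $[0,b_{k-1}]$. Beyond $b_{k-1}$ we have $P'=-P$. So $P$ reaches $m$ at a unique point $a>b_{k-1}$.

On $[0,a]$, the function $\Phi_{k-1}+P$ is positive, starts at $kM$, and has derivative $-P=-\max\{m,P\}$. By uniqueness it equals $\Phi_k$. Thus $\Phi_k(a)=m$. Since $\Phi_{k-1}=0$ from there on, (1) gives slope $-m$ until $b_k=a+1$. All three claims follow. ∎

### A.2 Lemma 2

We allow general pointers, as this will also prove Corollary 1. Let $0=S_1\le\dots\le S_T\le\Delta-D$, with $S_t$ available before $x_t$ is chosen. Given decisions $y_t\in\mathcal A_{z_t}$, define
$$Y_0=0,\qquad Y_t=\max\{Y_{t-1},S_t\}+y_t,\qquad J_t=[Y_t-y_t,\,Y_t).$$
Say that $y$ *fits* the pointers if $Y_t\le S_t+D$ for all $t$. In that case the intervals $J_t$ are disjoint, and $J_t$ is active in slot $t$.

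Let $C_t$ be the increase in $\int\Phi_{k(s)}(B(s))\,ds$, over the active interval, caused by Steps 2 and 3 of slot $t$.

**LEMMA 2.** *If $y$ fits the pointers, then in every slot $t$:*

1. *$x_t$ maximizes $R(x,z_t)-\pi_tx$ over $\mathcal A_{z_t}$;*
2. *$C_t\le r\pi_tx_t$;*
3. *at the end of the slot, $p_{k(s)}(B(s))\ge\pi_t$ for all $s\in J_t$.*

PROOF. (1) If Step 3 is skipped, then $x_t=\delta_{z_t}$ and $\pi_t=m\le R'$, which gives the claim. Otherwise $x$ is continuous and nondecreasing in $\pi$, and the step stops by the time $\pi=M$. The derivative of a differentiable concave function is continuous, and $R'\ge\pi$ at the start of the step. Hence $R'(x_t,z_t)\ge\pi_t$, with equality unless $x_t=\delta_{z_t}$. This is the optimality condition.

(2) The total reduction of stock is $rx_t$. In Step 2, stocks move within $[a_k,b_k]$, where $q_k\le m$. In Step 3 they move within $[p_k^{-1}(\pi_t),a_k]$, where $q_k=p_k\le\pi_t$. So each unit of reduction raises the integral by at most $\pi_t$.

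(3) If Step 3 is executed, every active position ends with $B(s)\le p_{k(s)}^{-1}(\pi_t)$, and the claim follows from Lemma 1. If Step 3 is skipped, then $\pi_t=m$, and it suffices to prove $B(s)\le a_{k(s)}$ on $J_t$. This is trivial for $m=0$.

For $m>0$, we show by induction that after slot $t$,
$$B(s)\le a_{k(s)}\qquad\text{for all }s\in[S_t,Y_t).$$
Active positions to the left of $J_t$ lie in $[S_{t-1},Y_{t-1})$ and already satisfy this, so the sweep takes nothing from them. Every stock is at most $b_{k(s)}=a_{k(s)}+1$. Sweeping all of $J_t$ therefore adds at most $y_t/r\le\delta_{z_t}$ to $x$. Hence the sweep cannot stop before it has lowered every stock in $J_t$ that exceeds $a_{k(s)}$. ∎

### A.3 Proof of Theorem 4.1

We prove (4) for every $y$ that fits the pointers. After slot $T$, slide the active interval to $[\Delta-D,\Delta)$ by the rule of Step 1. Every position $s$ now has an initial stock $B^{\rm in}(s)$ and a final stock $B^{\rm out}(s)\in[0,B^{\rm in}(s)]$.

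*Feasibility.* Along a chain $s,s+D,\dots,s+(N-1)D$ with $s\in[0,D)$, the stock starts at no more than $rN$, never increases, and stays nonnegative. Hence $r\sum_tx_t\le D\cdot rN=r\Delta$.

*Revenue.* By Lemma 2(1), the surplus $R(x_t,z_t)-\pi_tx_t$ is nonnegative and is at least $R(y_t,z_t)-\pi_ty_t$. Since $r\ge1$, Lemma 2(2) gives
$$R(y_t,z_t)\le r\big(R(x_t,z_t)-\pi_tx_t\big)+\pi_ty_t\le rR(x_t,z_t)-C_t+\pi_ty_t. \tag{6}$$

The intervals $J_t$ are disjoint and have lengths $y_t$. Stocks only decrease, so Lemmas 2(3) and 1(3) give
$$\sum_t\pi_ty_t\le\int_0^\Delta\Big[\Phi_{k(s)}\big(B^{\rm out}(s)\big)-\Phi_{k(s)-1}\big(B^{\rm out}(s)\big)\Big]ds. \tag{7}$$
Truncating a stock at $b_k$ does not change $\Phi_k$. Therefore the subtracted term equals $\Phi_{k(s+D)}(B^{\rm in}(s+D))$ when $s<\Delta-D$, and it is zero otherwise. The right side of (7) thus equals
$$\int_0^\Delta\Big[\Phi_{k(s)}\big(B^{\rm out}(s)\big)-\Phi_{k(s)}\big(B^{\rm in}(s)\big)\Big]ds+D\Phi_N(rN)=\sum_tC_t+D\Phi_N(rN). \tag{8}$$
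Summing (6) over $t$ proves (4).

*The decisions of ALG fit.* The pointer (3) depends only on $z_1,\dots,z_t$ and the seed, so CPD is prediction-free. Since $\ell\ge1$, we have $S_t\le\sum_{\tau<t}y_\tau$, and hence $Y_t=\sum_{\tau\le t}y_\tau$. Feasibility of ALG gives $Y_t\le\Delta$. The spread condition gives $Y_t\le\sum_{\tau\le t-\ell}y_\tau+D$. Together these give $Y_t\le S_t+D$.

*The special cases.* Part 1 follows from the telescoping sum
$$\sum_{j<N}(N-j)\frac{N^j}{j!}=\frac{N^{N+1}}{N!}$$
and Stirling's bound. For part 2, Lemma 1 gives $b_N>N$, so $r=\rho_N(\theta)$ is admissible, and $\Phi_N(rN)=0$. ∎

### A.4 Proof of Proposition 1

For $b<0$ and $k\ge0$, set $\Phi_k(b)=M(k-b)$ and $q_k(b)=M$. Let $E$ be exponential with mean one. Lemma 1(1) then gives, for $k\ge1$,
$$q_k(u)=\mathbb E\,q_{k-1}(u-E)\qquad(u\le a_k). \tag{9}$$
This identity holds for all $m\ge0$ and is used again in Appendix B.

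For the rest of this proof, scale so that $m=1$ and $M=\theta$. Write $\rho=\rho_N(\theta)$, $X=\Gamma_N/N$, and $I(x)=x-1-\ln x$.

*Upper bound.* Let $H_k(b)=\theta\,\mathbb E(\Gamma_k-b)_+$. On $[0,\infty)$ we have $\Phi_k'\le\Phi_{k-1}-\Phi_k$ and $H_k'=H_{k-1}-H_k$, with equal initial values. Induction on $k$ gives $\Phi_k\le H_k$. The slope of $\Phi_N$ is at most $-1$ until $b_N$, so $b_N\le b+\Phi_N(b)$ for all real $b$. Hence
$$\rho\le u+\theta\,\mathbb E(X-u)_+\qquad(u\in\mathbb R).$$
Let $\gamma>1$ solve $NI(\gamma)=\ln\theta$, and put $\lambda=N(1-1/\gamma)$. Then $\theta\,\mathbb Ee^{\lambda X}=\theta\gamma^N=e^{\lambda\gamma}$. Use $v_+\le e^{\lambda v-1}/\lambda$ and take $u=\gamma-1/\lambda$. This gives $\rho\le\gamma$.

With $a=(\ln\theta)/N$, the inequality $e^{\sqrt{2a}}\ge1+\sqrt{2a}+a$ gives $I(1+\sqrt{2a}+a)\ge a$. So $\gamma\le1+\sqrt{2a}+a$.

*Lower bound.* By (9), and because $q_k\le1$ beyond $a_k$, induction gives $q_k(b)\le1+(\theta-1)\Pr(\Gamma_k>b)$, where $\Gamma_0=0$. The integral of $q_N$ over $[0,b_N]$ is $N\theta$. Therefore
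$$(\theta-1)\,\mathbb E(X-\rho)_+\le\rho-1 .$$
Since $N!\le eN^{N+1/2}e^{-N}$, the density of $X$ is at least $\frac{\sqrt N}{ex}e^{-NI(x)}$. Put $s=\rho-1$ and $h=N^{-1/2}$. Integrating over $[\rho,\rho+h]$ gives
$$\theta-1\le2e\,\frac sh\,(\rho+h)\,e^{NI(\rho+h)}. \tag{10}$$
We use $I(1+v)\le\min\{v^2/2,v\}$ for $v\ge0$. If $s\le h$, then (10) and $\theta\ge2$ give $1\le6e^3s/h$. So $s\ge h/(6e^3)$ in all cases.

It follows that each of $1$, $s/h$, $\ln(\rho+h)$, and $NI(\rho+h)$ is at most an absolute constant times $N\min\{s^2,s\}$. Taking logarithms in (10) and using $\theta\le2(\theta-1)$ gives $\ln\theta=O(N\min\{s^2,s\})$, as required. ∎

## B LOWER BOUND

### B.1 Lemma 3

We keep the extension to negative arguments from Appendix A.4. Define
$$G_k(u)=\Phi_k(u)+u\,q_k(u).$$
Then $G_0=0$, and $G_k=kM$ on $(-\infty,0)$. If $m>0$, both $q_k$ and $G_k$ are constant on $[a_k,b_k)$ and vanish on $[b_k,\infty)$.

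**LEMMA 3.** *For $k\ge1$ and $u\le a_k$,*
$$G_k(u)=\mathbb E\big[q_k(u-E)+G_{k-1}(u-E)\big].$$

PROOF. On $(-\infty,a_k]$ we have $q_k=p_k$ and, almost everywhere, $G_k'=u(q_{k-1}-q_k)$. Hence
$$G_k+G_k'=\Phi_k+uq_{k-1}=q_k+G_{k-1}.$$
Multiply by $e^u$ and integrate from $-\infty$. ∎

### B.2 Proof of Theorem 4.2

Every algorithm with window $w$ is $N$-spread here, so Theorem 4.1 gives both upper bounds. We now construct the environment. Fix $h>0$, let $n=\lceil rN/h\rceil$, and let $E_N,\dots,E_1$ be independent exponential variables of mean one.

*Construction.* The sequence has phases $k=N,N-1,\dots,1$, each of $\ell(n+1)+1$ slots. Put $U_N=rN$. If $U_k\ge b_k$ at the start of phase $k$, the process *stops*, and all remaining slots are outages. Otherwise, set
$$u_k=\min\{U_k,a_k\},\qquad U_{k-1}=u_k-E_k.$$
The phase then presents blocks $j=0,1,\dots,\min\{\lfloor E_k/h\rfloor,n\}$. Block $j$ consists of $\ell$ slots with $\delta_z=\delta$ and linear revenue of slope
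$$v_{k,j}=q_k(u_k-jh)\in[m,M].$$
The rest of the phase, which is at least one slot, consists of outages.

*Without predictions.* Let $\Lambda=0$ if the process stops, and let $\Lambda=q_0(U_0)$ otherwise. By (9) and induction on $k$, the conditional mean of $\Lambda$ at the start of phase $k$ is $q_k(U_k)$. In particular, $\mathbb E\Lambda=q_N(rN)$.

Condition on $E_N,\dots,E_{k+1}$, on phase $k$ being run, and on $E_k\ge jh$. Then $E_k-jh$ is again exponential with mean one. By (9), the conditional mean of $\Lambda$ is $v_{k,j}$.

Let $X_{k,j}$ be the amount that a prediction-free algorithm spends in block $(k,j)$, with $X_{k,j}=0$ if that block does not occur. It equals $\mathbf 1\{E_k\ge jh\}$ times a function of $E_N,\dots,E_{k+1}$ and the seed. Therefore $\mathbb E[v_{k,j}X_{k,j}]=\mathbb E[\Lambda X_{k,j}]$. Since $\Lambda\ge0$ and $\sum_{k,j} X_{k,j}\le\Delta$, we obtain
$$V_1\le\Delta\,q_N(rN). \tag{11}$$

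*With predictions.* Spend $\delta$ in a non-outage slot exactly when one of the next $\ell$ slots is an outage. This rule has window $w$. It spends $D=\ell\delta$ in the last block of each phase that is run, and nothing elsewhere.

The function $q_k$ is $M$-Lipschitz on $(-\infty,a_k]$, so the last block has slope at least $q_k(U_{k-1})-Mh$. This remains true when the last index is $n$: then $u_k-nh\le0$, and the slope is $M$. By Lemma 3 and induction, the expected sum of $q_k(U_{k-1})$ over the phases that are run is $G_N(rN)$. Hence
$$V_w\ge D\,\Phi_N(rN)+r\Delta\,q_N(rN)-M\Delta h. \tag{12}$$
Together, (11) and (12) give $V_w-rV_1\ge D\Phi_N(rN)-M\Delta h$.

*Finitely many states.* Round every slope down to the grid $m+Mh\mathbb Z$. The variables $X_{k,j}$ keep the form used above, so (11) still holds. The bound (12) falls by at most another $M\Delta h$.

*Stationarity.* Let $T_0$ be the length of this sequence, and let $T>T_0$. Pad the sequence with outages to length $T$. Concatenate independent copies in both directions of time, and shift by an independent uniform offset in $\{0,\dots,T-1\}$. The resulting process is stationary.

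For a fraction at least $1-T_0/T$ of the offsets, slots $1,\dots,T$ contain one complete unpadded copy and otherwise only outages. Given such an offset, both bounds apply, where the rule with predictions is halted if its resource runs out. Given any other offset, every revenue lies in $[0,M\Delta]$. The lower bound on $V_w-rV_1$ therefore falls by at most $(1+r)M\Delta T_0/T$.

Letting $T\to\infty$ and then $h\to0$ proves the first claim. If $m>0$ and $1\le r<\rho_N(\theta)$, then $\Phi_N(rN)>0$, so one of these environments has $V_w>rV_1$. This proves the second claim. ∎

### B.3 Proofs of Corollaries 1 and 2

For Corollary 1, run CPD with $S_t=(i-1)D$ throughout frame $i$. Every plan that spends at most $D$ per frame fits these pointers, so Appendix A.3 applies. For the lower bound, take the phases of Appendix B.2, before the stationarity step, as the frames. The rule behind (12) spends at most $D$ in each. Averaging any claimed guarantee over that environment and using (11) shows that its additive term is at least $D\Phi_N(rN)-M\Delta h$.

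For Corollary 2, apply Theorem 4.1(1) with $\delta=M=1$ and $\Delta=K$. To round the fractional decisions, draw $U$ uniformly from $(0,1)$. Select term $t$ when the interval $(\sum_{\tau<t}x_\tau,\sum_{\tau\le t}x_\tau]$ meets $U+\mathbb Z$. Term $t$ is selected with probability $x_t$, and at most $K$ terms are selected.

For sharpness, use the unrounded construction of Appendix B.2 with $m=0$, $M=1$, and $r=1$, replacing outages by the value $0$. All other values are positive, so the rule with predictions is unchanged. Its decisions are integral, and (11) still holds. ∎

## C PERFORMANCE ANALYSIS FOR CPW

Write $\lambda_t(u)=W/R'(u,z_t)\in[W/M,W/m]$. Extend the recursion for $h_t$ up to $t=T+\ell$.

### C.1 Lemma 4

**LEMMA 4.** *All levels $h_t$ lie in $[W/M,W/m]$, and for $t\le T$,*
$$R(y_t,z_t)-R(x_t,z_t)\le W\ln(h_{t+\ell}/h_t).$$

PROOF. Use induction on $t$, and abbreviate $h=h_t$, $x=x_t$, and $y=y_t$. The case $y=x$ is immediate.

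If $y>x$, then $x<\delta_{z_t}$, and optimality of $x$ gives $\lambda_t(x)\ge h$. Since the revenue is $W$-curved, $\lambda_t(u)\ge h+u-x$ on $[x,y]$.

If $y<x$, then $x>0$, and optimality gives $\lambda_t(x)\le h$. Hence $\lambda_t(u)\le h+u-x$ on $[y,x]$.

In both cases $h_{t+\ell}=h+y-x$ lies between $h$ and $\lambda_t(y)$, which proves the first claim. In both cases, with oriented integrals,
$$R(y,z_t)-R(x,z_t)=\int_x^y\frac{W\,du}{\lambda_t(u)}\le\int_x^y\frac{W\,du}{h+u-x}=W\ln\frac{h_{t+\ell}}{h}. \qquad∎$$

### C.2 Proof of Theorem 4.3

For every $\tau\le T$, the recursion and Lemma 4 give
$$\sum_{t\le\tau}(y_t-x_t)=\sum_{t=\tau+1}^{\tau+\ell}\Big(h_t-\frac WM\Big)\ge0. \tag{13}$$
This proves the claim about spending, and hence feasibility. Summing Lemma 4 gives
$$\eta^{\rm ALG}-\eta^{\rm CPW}\le W\sum_{t=T+1}^{T+\ell}\ln\frac{Mh_t}{W}.$$
Each logarithm is at most $\ln\theta$. By (13), the average of these $\ell$ levels is at most $W/M+\Delta/\ell$. Jensen's inequality gives the other bound.

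For the converse, let the good state have revenue $W\ln(1+x)$ on $[0,\theta-1]$, so that $M=W$ and $m=W/\theta$. The first $\ell$ slots are good. With probability $p=1/(1+\ln\theta)$ all later slots are good, and otherwise they are all outages.

An algorithm with window $w$ knows in slot $1$ which case holds. For large $T$,
$$V_w\ge(1-p)\,\ell W\ln\theta+pWT\ln(1+\Delta/T).$$
A prediction-free algorithm makes its first $\ell$ decisions without this information. Each unit that it saves earns at most $pW$ in expectation. Hence
$$V_1\le pW\Delta+\ell W\max_{x\ge0}\{\ln(1+x)-px\}=pW\Delta+\ell W\big(\ln(1/p)-1+p\big).$$
Subtract, let $T\to\infty$, and use $(1-p)(1+\ln\theta)=\ln\theta$. ∎

## D PERFORMANCE ANALYSIS FOR MULTIPLE RESOURCES

### D.1 Lemma 5

**LEMMA 5.** *For each resource $i$, let $0\le\Psi_{i,0}\le\dots\le\Psi_{i,N}$ be convex nonincreasing functions on $\mathbb R$, and let $\varepsilon_i\ge0$. Suppose that for $k\ge1$ the function $\Psi_{i,k}$ is differentiable and*
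$$-\Psi_{i,k}'(0)\ge M_i,\qquad -\Psi_{i,k}'(b)\le\Psi_{i,k}(b)-\Psi_{i,k-1}(b)+\varepsilon_i\quad(b\ge0).$$
*Then for every $N$-spread ALG and every $r\ge1$, a prediction-free algorithm earns revenue $\eta$ with*
$$\eta^{\rm ALG}\le r\eta+\sum_i\frac{\Delta_i}{N}\Psi_{i,N}(rN)+\sum_{t,i}\varepsilon_i\,y_{t,i}$$
*on every sequence.*

PROOF. Give each resource its own pointer (3), levels, and stocks $B_i$, with $D_i=\Delta_i/N$. Stocks start at $rN$ and are passed on without truncation. In slot $t$, divide each active interval into finitely many pieces on which stock and level are constant.

Choose $x\in\mathcal A_{z_t}$ and reductions $\xi_i\ge0$, constant on the pieces and with $\int\xi_i=rx_i$, to maximize $rR(x,z_t)-C_t$, where
$$C_t=\sum_i\int\big[\Psi_{i,k(s)}(B_i(s)-\xi_i(s))-\Psi_{i,k(s)}(B_i(s))\big]\,ds .$$
A maximizer exists by compactness. If it makes a stock negative, reduce $\xi_i$ there to $B_i$ and reduce $x_i$ accordingly. Per unit of stock restored, $C_t$ falls by at least $M_i$, while $rR$ falls by at most $M_i$ by (5). So some maximizer keeps all stocks nonnegative, and we use it as $x_t$. Feasibility follows as in Appendix A.3.

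After the reduction, let $\pi_{t,i}$ be the smallest value of $-\Psi'_{i,k(s)}(B_i(s))$ over active positions. Every piece with $\xi_i>0$ attains this value, since otherwise moving part of its reduction to a minimizing piece would lower $C_t$. Convexity now gives $C_t\le r\,\pi_t\cdot x_t$.

Take any $y\in\mathcal A_{z_t}$, and move $x_t$ to $x_t+\zeta(y-x_t)$ for small $\zeta>0$. Where $y_i>x_{t,i}$, increase $\xi_i$ on a minimizing piece. Where $y_i<x_{t,i}$, decrease it on a piece with $\xi_i>0$. Then $C_t$ changes by $\zeta r\,\pi_t\cdot(y-x_t)+o(\zeta)$. Optimality and concavity give
$$R(y,z_t)-R(x_t,z_t)\le\pi_t\cdot(y-x_t).$$
Taking $y=0$ and $y=y_t$ yields (6), with $\pi_t\cdot y_t$ in place of $\pi_ty_t$.

Each position $s$ of resource $i$ that ALG consumes in slot $t$ is active in that slot. Since stocks only decrease,
$$\pi_{t,i}\le-\Psi'_{i,k(s)}\big(B_i^{\rm out}(s)\big)\le\big(\Psi_{i,k(s)}-\Psi_{i,k(s)-1}\big)\big(B_i^{\rm out}(s)\big)+\varepsilon_i .$$
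The difference on the right is nonnegative at every position, including those that ALG never consumes. Integrate and telescope as in (7) and (8), using $\Psi_{i,0}\ge0$. This gives
$$\sum_t\pi_t\cdot y_t\le\sum_tC_t+\sum_iD_i\Psi_{i,N}(rN)+\sum_{t,i}\varepsilon_iy_{t,i}.$$
Summing (6) over $t$ completes the proof. ∎

### D.2 Proof of Theorem 5.1

For part 1, take $\Psi_{i,k}(b)=M_i\,\mathbb E(\Gamma_k-b)_+$ and $\varepsilon_i=0$. The hypotheses of Lemma 5 hold by Lemma 1.

For sharpness, run the environment of Appendix B.2, before the stationarity step, once for each resource. The copies are independent and consecutive. Copy $i$ uses only resource $i$ and has $m=0$, $M=M_i$, and $\delta=\Delta_i/(N\ell)$. The bounds (11) and (12) hold for each copy, and they add.

For part 2, let $\alpha=\min\{1/2,\sqrt{L/N}\}$ and $\kappa=-\ln(1-\alpha)/\alpha$. Then $1\le\kappa\le1+\alpha$. Let $\varphi(u)=e^u-1-u$ for $u\ge0$, and let $\varphi(u)=0$ for $u<0$. Put
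$$\Psi_{i,k}(b)=\frac{M_i}{\alpha\vartheta}\,\varphi\big(L+\alpha(\kappa k-b)\big),\qquad r=\kappa+\frac{L}{\alpha N}.$$
Then $\Psi_{i,N}(rN)=0$, and $-\Psi_{i,k}'(0)\ge M_i(e^L-1)/\vartheta=M_i$.

Write $u=L+\alpha(\kappa k-b)$. If $u\le0$, then $\Psi_{i,k}'(b)=0$. If $u>0$, use $e^{-\alpha\kappa}=1-\alpha$ and the bound $\varphi(v)\le e^v-1-v$, valid for all real $v$, to get
$$\Psi_{i,k}(b)-\Psi_{i,k-1}(b)\ge\frac{M_i}{\vartheta}(e^u-\kappa)=-\Psi_{i,k}'(b)-\frac{M_i(\kappa-1)}{\vartheta}.$$
So Lemma 5 applies with $\varepsilon_i=\alpha M_i/\vartheta$ and gives $\eta^{\rm ALG}\le r\eta+\alpha\,\eta^{\rm ALG}$. The resulting factor satisfies
$$\frac r{1-\alpha}\le\frac{1+\alpha+L/(\alpha N)}{1-\alpha}.$$
If $L/N\le1/4$, the right side is at most $1+6\sqrt{L/N}$. Otherwise it equals $3+4L/N\le1+4\sqrt{L/N}+4L/N$. ∎
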